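# Which Coalitions Can Be Resisted in Max $k$-Cut Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *max $k$-cut game*, each node of an undirected edge-weighted graph picks one of $k$ colors and earns the weight of its edges to nodes of other colors. We ask against which coalitions a stable coloring is guaranteed to exist, where a coalition is described by its *shape*, the subgraph it induces.

For weighted graphs and every $k\ge 3$ we give a complete answer. Every instance has a Nash equilibrium resisting a given family of connected shapes if and only if every block of every shape is an edge, a cycle, or a complete bipartite graph $K_{2,r}$. For these families every optimal coloring is stable. For all other families, deciding existence is NP-hard.

For unweighted graphs, where cliques can always be resisted, we prove a dichotomy for hereditary families when $k\ge5$. If the family contains all complete bipartite graphs, all complete split graphs, or all unions of two overlapping cliques, then in some instances every coloring that resists cliques is blocked by a coalition whose members all gain an amount linear in its size. Otherwise, from every Nash equilibrium, some member of each deviating coalition gains only a sublinear amount. For overlapping cliques, $k\ge3$ suffices. Hence, for $k\geq 3$, $x$-local strong equilibria are guaranteed in unweighted graphs only for $x=1$.

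## 1 Introduction

The *max $k$-cut game* is played by the nodes of an undirected graph with positive edge weights. Each player selects one of $k$ colors. Its utility is the total weight of the edges joining it to players of a different color. The game is a basic model of anti-coordination: the players may be transmitters choosing channels, or firms choosing products, and the weights measure how much two of them disturb each other.

A coloring that maximizes the cut, called an *optimal coloring*, is a Nash equilibrium (NE). Players may also move in groups. A *strong equilibrium* (SE) [2] is a coloring from which no coalition can deviate to the strict benefit of all its members. A *$q$-SE* only has to resist coalitions of at most $q$ players.

Gourvès and Monnot [11, 12] proved that an optimal coloring is an SE for $k=2$ and a 3-SE for every $k$, but need not be a 4-SE for $k\ge3$. They conjectured that an SE always exists. Carosi, Fioravanti, Gualà and Monaco [4] brought the structure of the coalition into the picture. They proved that a minimal coalition inducing a tree always increases the cut. They also introduced *$x$-local strong equilibria* ($x$-LSE), which resist coalitions whose members are pairwise at distance at most $x$. In unweighted graphs they showed that optimal colorings are 5-SE and 1-LSE, and they asked about larger coalitions, about $x>1$, and about cliques in weighted graphs. The bound 5 was raised to 7 by Garuglieri et al. [9]. Recently Gogoi [10] found an optimal coloring of an unweighted graph that is not an SE. His paper leaves open whether some other coloring is always stable.

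Triples, trees and unweighted cliques can thus be resisted, and each case has its own proof. In this paper we look for the full list of coalitions with this property.

**Our results.** The *shape* of a coalition is the subgraph it induces. Given a family $\mathcal F$ of connected graphs that contains the single node, an *$\mathcal F$-SE* is a coloring that resists all coalitions with shape in $\mathcal F$. We call a graph *tame* if each of its blocks is an edge, a cycle, or a $K_{2,r}$.

Our main result (Theorem 4) concerns weighted graphs and any fixed $k\ge3$. *An $\mathcal F$-SE exists in every instance if and only if all graphs in $\mathcal F$ are tame.* For tame families, all optimal colorings are stable and minimal deviations converge. A single non-tame shape destroys these properties and makes existence NP-hard to decide. In particular, $q$-SE are guaranteed exactly for $q\le3$, and 1-LSE are not guaranteed. The conjecture of Gourvès and Monnot therefore fails. Our instances do not even have coalition-proof equilibria.

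The main difficulty is that a counterexample has to defeat every NE, and not only the optimal ones. In Section 4 we add players to a game so that its optimum becomes the *only* NE, while the incentives of the original players at that optimum stay almost unchanged.

In Section 6 we turn to unweighted graphs and ask what can be resisted in addition to cliques. For hereditary families and $k\ge5$, Theorem 5 gives a dichotomy with three obstructions: complete bipartite graphs, complete split graphs, and pairs of overlapping cliques.

- If the family avoids a member of each of these three sequences, then from any NE some member of every deviating coalition $C$ gains only $O(|C|^{1-\delta})$, for a fixed $\delta>0$.
- Otherwise there are instances in which every 1-LSE is blocked by a coalition $C$ whose members all gain $\Omega(|C|)$.

The third obstruction works for every $k\ge3$. It shows that $x$-LSE need not exist for any $x\ge2$. It also shows that cliques form the only hereditary family that is closed under cloning a player and can always be resisted.

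Three proofs are given in the appendix.

**Further related work.** Structural conditions for the existence of SE are known for congestion games [14], cost sharing games [6] and coordination games on graphs [1]. These conditions restrict the game, whereas ours restrict the coalitions. Restricted coalitions have been studied in resource selection games, both for a fixed partition of the players [8] and for the cliques of a social network [13]. The preprint [15] states that optimal colorings of unweighted graphs are always SE, which is incompatible with the example in [10] and with our Corollary 2.

Our constructions use some known devices. Color-dependent payoffs appear in [5]. Gogoi [10] uses a complete multipartite graph to fix the colors in an optimal coloring; we have to fix them in every equilibrium. The simulation of Boolean gates by nodes with rapidly decreasing weights comes from the theory of local search [16].

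## 2 Preliminaries

Let $G=(V,E,w)$ be a graph with positive weights, and put $w_{uv}=0$ for non-adjacent nodes. The *cost* $c_v(\sigma)$ of player $v$ in a coloring $\sigma:V\to\{1,\dots,k\}$ is the weight of the monochromatic edges at $v$. Utility is weighted degree minus cost, so a gain is a decrease in cost. The *cut-value* $S(\sigma)$ is the weight of the bichromatic edges. We write $[P]$ for the indicator of a statement $P$.

A coalition $C$ performs a *strong improvement* from $\sigma$ to $\sigma'$ if the two colorings differ exactly on $C$ and every member of $C$ strictly gains. The improvement is *minimal* if no proper subset of $C$ can perform a strong improvement from $\sigma$. The shape of $C$ is the induced subgraph $G(C)$, with weights ignored.

Each component of an improving coalition can improve on its own, so we only consider connected shapes. Throughout, a *family* is a set of connected graphs that contains $K_1$. Thus every $\mathcal F$-SE is an NE. We write LSE for 1-LSE, the case where $\mathcal F$ consists of all cliques.

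The *type* of a deviating player is $(a_v,b_v)=(\sigma(v),\sigma'(v))$. Let $\lambda_v$ be the increase in the cost of $v$ if it moves to $b_v$ alone. Then

$$c_v(\sigma)-c_v(\sigma')=-\lambda_v+\sum_{u\in C\setminus\{v\}}w_{uv}\big([a_u=b_v]-[b_u=b_v]\big).\tag{1}$$

The *dependency digraph* has an arc $v\to u$ whenever $u,v\in C$ are adjacent and $b_v=a_u$. An edge that carries an arc is bichromatic both before and after the deviation. An edge carries both arcs exactly when its ends have opposite types.

Our counterexamples are built in an auxiliary model. In a *list game*, each player $v$ has only two colors $a_v\ne b_v$. It pays a real *fee* $h_v(c)$ for using color $c$, in addition to its monochromatic edges. We write $x_v=0$ if $v$ plays $a_v$, and $x_v=1$ if it plays $b_v$. The sum $\Phi(x)$ of all fees paid and all monochromatic weights is an exact potential. So the NE are the points of the cube at which no single flip lowers $\Phi$. Equation (1) holds in list games too.

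The *direction* of $v$ is $r_v=e_{b_v}-e_{a_v}\in\mathbb R^k$. The coefficient of $x_ux_v$ in $\Phi$ is $w_{uv}\langle r_u,r_v\rangle$, and the linear coefficients can be set freely through the fees. Hence, for given directions, a multilinear quadratic polynomial is the potential of a list game, up to a constant, if each nonzero coefficient of a product $x_ux_v$ has the sign of $\langle r_u,r_v\rangle$. We call such polynomials *realizable*. If all lists lie in $\{1,2,3\}$, then $\langle r_u,r_v\rangle$ is never zero.

Lists and fees can be simulated by further players.

**Proposition 1.** *Let $\Gamma$ be a list game with lists in $\{1,\dots,k\}$. There are a weighted graph $G$, containing the graph of $\Gamma$ as an induced subgraph, and a coloring $\tau$ of the remaining nodes, such that:*

1. *every NE of $G$ is, after renaming the colors, of the form $(x,\tau)$ with $x$ an NE of $\Gamma$;*
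2. *for every $x$, the strong improvements from $(x,\tau)$ are exactly those of $\Gamma$ from $x$, with the same gains.*

*For rational data, $G$ can be built in polynomial time. If $\Gamma$ has unit weights and integer fees, there is an unweighted $G$ satisfying 2, and satisfying 1 for every LSE of $G$.*

## 3 The existence of equilibria against tame coalitions

An edge inside a coalition counts twice in the gains of the members but only once in the cut. We show that for tame shapes this discrepancy disappears. Note that subgraphs of tame graphs are tame.

**Lemma 1.** *Suppose that $G(C)$ is tame and the dependency digraph is strongly connected. Then, for every edge $\{u,v\}$ of $G(C)$, we have $a_u=a_v$ if and only if $b_u=b_v$.*

*Proof.* It suffices to consider an edge $e$ that carries no arc. Let $B$ be its block. A simple path between two nodes of $B$ stays in $B$, so the digraph induced on $B$ is strongly connected. In particular, $B$ is not a single edge.

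Suppose that $B$ is a cycle. Every edge of the path $B-e$ must carry both arcs, so the types alternate along this path. The ends of $e$ therefore have equal or opposite types. They are not opposite, since $e$ carries no arc. So they are equal, and the claim holds.

Suppose that $B=K_{2,r}$ with $r\ge3$. Let $p,q$ be its nodes of degree $r$, and let $e=\{p,v\}$. The other edge $\{v,q\}$ at $v$ must carry both arcs, so $a_v=b_q$ and $b_v=a_q$. A simple directed path from $p$ to $q$ has the form $p\to u\to q$. Thus $b_p=a_u\ne b_u=a_q=b_v$. In the same way, a directed path from $q$ to $p$ gives $a_p\ne b_q=a_v$. So $e$ is bichromatic in both colorings. ∎

**Theorem 1.** *Let $k\ge2$, and suppose that a coalition $C$ of tame shape performs a strong improvement. Then some nonempty $C'\subseteq C$ has a strong improvement that increases the cut-value by exactly the sum of the gains of its members. If the given improvement is minimal, it has this property itself.*

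*Proof.* Let $C'$ be a strongly connected component of the dependency digraph with no outgoing arcs. Let only the players of $C'$ move to their new colors. For $v\in C'$, this removes only nonpositive terms from (1), so $v$ still gains. By Lemma 1, no edge inside $C'$ enters or leaves the cut. Every other edge that does so has exactly one end in $C'$, and contributes equally to the cut-value and to the gain of that end. If the improvement is minimal, then $C'=C$. ∎

## 4 Turning an optimum into the only Nash equilibrium

In this section we remove all equilibria of a list game except its optimum. We first do so for arbitrary quadratic polynomials, and then make the result realizable.

**Lemma 2.** *Let $f$ be a multilinear quadratic polynomial with $f(0)=0<f(x)$ for all nonzero $x\in\{0,1\}^n$. There is a multilinear quadratic polynomial $g(x,z)$ with $g(x,0)=f(x)$ such that, at every Boolean point other than $(0,0)$, some single flip strictly lowers $g$.*

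*Proof.* Let $x^0=0,x^1,\dots,x^N$ be a Hamiltonian path of the cube. Choose $\delta>0$ with $3N\delta<f(x)$ for all $x\ne0$. For $1\le i\le N$, let $d_i(x)$ be the Hamming distance from $x$ to the set $\{x^{i-1},x^i\}$. It counts disagreements on $n-1$ fixed coordinates, so it is affine. Choose an affine function $\ell_i$ such that

$$(f+\ell_i)(x^i)=(3i-1)\delta,\qquad (f+\ell_i)(x^{i-1})=(3i-2)\delta .$$

For $i<N$, choose $J_i$ such that $(f+\ell_i+\ell_{i+1})(x^i)+J_i=3i\delta$. Put

$$g=f+\sum_i z_i\ell_i+\sum_{i<N}J_iz_iz_{i+1}+MP,\qquad P=\sum_i z_id_i+\sum_{j\ge i+2}z_iz_j ,$$

where $M$ exceeds the difference between any two values of $g-MP$.

If $P>0$, resetting a suitable $z_i$ to $0$ lowers $P$ by at least 1, and so lowers $g$. Now let $P=0$, and identify $z$ with its support. If $z\neq\emptyset$, the point lies on the sequence

$$\cdots,\ (x^i,\{i+1\}),\ (x^i,\{i,i+1\}),\ (x^i,\{i\}),\ (x^{i-1},\{i\}),\ \cdots,\ (x^0,\{1\}),\ (x^0,\emptyset),$$

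which starts at $(x^N,\{N\})$. Each step of this sequence is a single flip and lowers $g$ by $\delta$. Finally, from $(x^i,\emptyset)$ with $i\ge1$, setting $z_i=1$ lowers $g$ from $f(x^i)$ to $(3i-1)\delta$. ∎

We also need Boolean gates. Let $r=e_2-e_1$. For a player $v$ with list in $\{1,2,3\}$, put $\bar x_v=x_v$ if $\langle r,r_v\rangle>0$, and $\bar x_v=1-x_v$ otherwise. A *gate* of weight $\omega$ with distinct inputs $v_1,\dots,v_s$ is a new player $t$ of direction $r$, together with the realizable term

$$\omega\,x_t\big(\bar x_{v_1}+\dots+\bar x_{v_s}-\tfrac12\big).$$

This term favors $x_t=\mathrm{NOR}(\bar x_{v_1},\dots,\bar x_{v_s})$ by at least $\omega/2$. It changes by at most $\omega$ when one input flips.

In a circuit, we list each gate before the terms that use it. We give it a weight larger than four times the total weight of all later terms. Then every gate has the correct value in every NE. NOR gates can compute any Boolean function, and all weights can be scaled down together.

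**Theorem 2.** *Let $\Gamma$ be a list game with lists in $\{1,2,3\}$ whose potential has $0$ as its unique minimizer, and let $\eta>0$. By adding players with lists in $\{1,2,3\}$, adding edges incident to them, and changing fees, we can obtain a list game $\Gamma'$ such that:*

1. *$\Gamma'$ has exactly one NE, and in it the old players play $0$;*
2. *when the new players are held at their equilibrium colors, the old players play $\Gamma$, up to additive constants and a change of at most $\eta$ in each fee $h_v(b_v)$.*

*Proof.* Apply Lemma 2 to $f=\Phi-\Phi(0)$. Give each $z_i$ the direction $r$, and write $y=(x,z)$. For each $y\ne0$, fix a variable $\iota(y)$ whose flip lowers $g$. Let $\gamma>0$ be the least of these decreases.

*Mediators.* Consider a term $Jy_uy_v$ of $g$ with the wrong sign. At least one of its variables is new, and we name them so that $v$ is new. Put $\hat y_v=y_v$ if $J>0$, and $\hat y_v=1-y_v$ if $J<0$. The term equals $|J|y_u\hat y_v$ plus a linear term. Keep the linear term, and replace $|J|y_u\hat y_v$ by

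$$|J|\big(m\,y_u+(1-m)\,\hat y_v\big),\tag{2}$$

where $m$ is a new variable of direction $r_u$, called a *mediator*. The coefficient of $my_u$ is $|J|$ and that of $my_v$ is $-J$. So (2) is realizable.

The minimum of (2) over $m$ is $|J|y_u\hat y_v$. It is attained both by $m=\hat y_v$ and by $m=1-y_u$. With the first choice, (2) remains equal to $|J|y_u\hat y_v$ after a flip of $y_u$. With the second choice, it does so after a flip of $y_v$. Define

$$m^*(y)=\begin{cases}1-y_u&\text{if }y\ne0\text{ and }\iota(y)=v,\\ \hat y_v&\text{otherwise.}\end{cases}$$

*Breaking ties.* Add a circuit whose inputs are the variables $y$, with an output gate $t$ for each mediator $m$. Add the realizable terms $\omega\,\bar m\,(x_t-\frac12)$, and list them last. Such a term favors $\bar m=1-x_t$. Choose the function computed by $t$ so that the favored value of $m$ is $m^*(y)$. Scale the circuit so that the total weight of its terms, including these last ones, is below $\gamma$, below $\eta$, and below every $|J|$. Let $\Gamma'$ realize the resulting polynomial.

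*Equilibria.* In an NE of $\Gamma'$, all gates are correct. Each mediator equals $m^*(y)$: either (2) strictly prefers this value, or (2) is indifferent and the output gate decides. Suppose that $y\ne0$. A flip of $\iota(y)$ then lowers the terms outside the circuit by exactly the decrease of $g$, which is at least $\gamma$. It raises the circuit terms by less than $\gamma$. This is a contradiction, so $y=0$, and all other variables are determined. A minimizer of the potential is an NE, so property 1 follows.

In this NE each mediator equals $\hat y_v$, and old players occur in (2) only in the role of $u$. With the new players fixed, the potential is therefore $f(x)$, plus a constant, plus linear terms of size at most $\eta$ coming from the circuit. The edges among old players are unchanged. This gives property 2. ∎

## 5 Non-existence for all other shapes

We now show that every non-tame shape can block an optimum, and then apply Theorem 2. A *theta* consists of three internally disjoint paths between two nodes. It is a $K_{2,3}$ exactly when all three paths have length 2.

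**Lemma 3.** *Every non-tame graph contains a theta other than $K_{2,3}$ as a subgraph.*

*Proof.* Let $B$ be a block that is not an edge, a cycle or a $K_{2,r}$. It is 2-connected and not a cycle, so it contains a theta. If this theta is a $K_{2,3}$, choose a subgraph $B'\cong K_{2,r}$ of $B$ with $r\ge3$ as large as possible. Let $p,q$ be its nodes of degree $r$. Since $B'\ne B$, there is a path $P$ with distinct ends in $B'$ and with no edge or inner node in $B'$. Up to symmetry there are three cases.

- $P$ joins $p$ and $q$. Its length is not 2, by the choice of $r$. Together with two paths of $B'$ it forms the required theta.
- $P$ joins $p$ and a node $v$ of degree 2. Take the edge $pv$, the path $P$, and a path $p,u,q,v$ with $u\ne v$.
- $P$ joins two nodes $v,v'$ of degree 2. Take the edge $pv$, the edge $pv'$ followed by $P$, and a path $p,u,q,v$ with $u\ne v,v'$.

In the last two cases, one of the three paths has length 1. ∎

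**Lemma 4.** *The nodes of a connected non-tame graph $H$ can be given types over $\{1,2,3\}$ so that the dependency digraph is strongly connected and some edge $\{v,q\}$ has $a_v=a_q$ and $b_v\ne b_q$.*

*Proof.* Take a theta from Lemma 3, with ends $p$ and $q$. Suppose that the types of $p$ and $q$ are fixed. A path of length $\ell$ from $p$ to $q$ becomes a directed path if its inner nodes get types $(c_1,c_2),\dots,(c_{\ell-1},c_\ell)$, where $c_1=b_p$, $c_\ell=a_q$ and consecutive colors differ. With three colors, this is possible whenever $\ell\ge3$, and also when $\ell=2$ and $b_p\ne a_q$.

Give $p$ the type $(1,2)$. We direct one path from $p$ to $q$ and another from $q$ to $p$. On the third path $R$, we alternate the types $(1,2)$ and $(2,1)$, from $p$ up to the node $v$ preceding $q$.

- If some path has odd length, let $R$ be a shortest such path, and give $q$ the type $(1,3)$. The other two paths have length at least 2, and can be directed as required. The node $v$, which may be $p$ itself, has type $(1,2)$.
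- If all lengths are even, one of them is at least 4. Give $q$ the type $(2,3)$, and direct this path from $p$ to $q$. A second path can be directed from $q$ to $p$, because $b_q\ne a_p$. On the third path, $v$ has type $(2,1)$.

In both cases the edge $\{v,q\}$ is as required. The dependency digraph of the theta is strongly connected, since the other edges of $R$ carry both arcs. Add the remaining nodes of $H$ one at a time, giving each the type opposite to that of a neighbor already present. This preserves strong connectivity. ∎

We recall the definition of coalition-proofness [3]. With one player, it means optimality. In general, a profile is *self-enforcing* if its restriction to each proper coalition is coalition-proof in the game obtained by fixing the other players. It is *coalition-proof* if it is self-enforcing and no self-enforcing profile is strictly better for everybody. Every SE is coalition-proof, and every coalition-proof profile is an NE.

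**Theorem 3.** *For every $k\ge3$ and every connected non-tame graph $H$, there is a weighted max $k$-cut game whose NE is unique up to renaming the colors, and admits a minimal strong improvement by a coalition of shape $H$. This game has no coalition-proof equilibrium.*

*Proof.* Fix the types given by Lemma 4, and let $\varepsilon=1/(8|V(H)|+8|E(H)|)$. Give weight 1 to the edges that carry an arc, weight $1/4$ to the special edge of Lemma 4, and weight $\varepsilon$ to all other edges. Let $\alpha_v$ and $\beta_v$ be the monochromatic weight at $v$ in the profiles $\mathbf 0$ and $\mathbf 1$, respectively. Define a list game $\Gamma$ on $H$ by the fees

$$h_v(a_v)=\beta_v+\varepsilon,\qquad h_v(b_v)=\alpha_v .$$

Player $v$ pays $\alpha_v+\beta_v+\varepsilon\le1/2$ at $\mathbf 0$, and exactly $\varepsilon$ less at $\mathbf 1$. Expanding the potential, with the second and third sums taken over edges, gives

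$$\Phi(x)-\Phi(\mathbf 0)=\sum_{v\to u}x_v(1-x_u)+\sum_{a_u=a_v}w_{uv}x_ux_v-\sum_{b_u=b_v}w_{uv}(x_u+x_v-x_ux_v)-\varepsilon\sum_vx_v .$$

Edges with $b_u=b_v$ have weight $\varepsilon$, so the last two terms subtract at most $1/8$. If $x\ne\mathbf 0,\mathbf 1$, strong connectivity gives an arc $v\to u$ with $x_v=1$ and $x_u=0$, so the first sum is at least 1. If $x=\mathbf 1$, the second sum is at least $1/4$. Hence $\mathbf 0$ is the unique minimizer of $\Phi$.

Apply Theorem 2 with $\eta=\varepsilon/2$, and then Proposition 1. The resulting game has a unique NE $\sigma$ up to renaming. From $\sigma$, the coalition $C=V(H)$ can move from $\mathbf 0$ to $\mathbf 1$, and every member gains at least $\varepsilon/2$.

In any other profile of $C$, the two ends of the arc $v\to u$ found above share a color. Both then pay at least 1 in $\Gamma$, so both are worse off than at $\mathbf 0$ or $\mathbf 1$, even after the change of fees. Since $x_v=1$, no proper subset of $C$ can improve from $\mathbf 0$. So the improvement is minimal.

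Since $x_u=0$, no proper subset of $C$ can improve from $\mathbf 1$ either, and $C$ itself loses by going back. Thus $\mathbf 1$ is an SE of the game induced on $C$. It is therefore self-enforcing there, and it is better than $\mathbf 0$ for all of $C$. Hence $\sigma$ is not coalition-proof. ∎

We can now prove the main result.

**Theorem 4.** *Fix $k\ge3$ and a family $\mathcal F$. For weighted max $k$-cut games, the following are equivalent:*

1. *every instance has an $\mathcal F$-SE;*
2. *in every instance, every optimal coloring is an $\mathcal F$-SE;*
3. *in every instance, every sequence of minimal strong improvements by coalitions with shapes in $\mathcal F$ is finite;*
4. *every graph in $\mathcal F$ is tame.*

*Proof.* By Theorem 1, statement 4 implies 2 and 3. Clearly 2 implies 1. If 4 fails, Theorem 3 gives an instance in which every coloring admits a minimal strong improvement, either by a single player or by a coalition of a non-tame shape in $\mathcal F$. So 1 and 3 fail. ∎

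The same boundary governs the complexity of existence.

**Proposition 2.** *Fix $k\ge3$ and a family $\mathcal F$ containing a non-tame graph. Deciding whether a weighted instance has an $\mathcal F$-SE is NP-hard, and NP-complete if $\mathcal F$ is finite.*

All graphs with at most three nodes are tame, while $K_4$ is not. This gives the following.

**Corollary 1.** *For $k\ge3$, weighted max $k$-cut games always have a $q$-SE if and only if $q\le3$. They need not have an LSE.*

## 6 Beyond local strong equilibria in unweighted graphs

In unweighted graphs every optimal coloring is an LSE [4], although large cliques are not tame. We now study what else can be resisted.

A family is *hereditary* if it is closed under taking connected induced subgraphs. Let $\vee$ denote the join of two graphs, and consider the three sequences

$$K_{t,t},\qquad K_t\vee\overline{K_t},\qquad K_t\vee 2K_t\qquad(t=1,2,\dots).$$

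These are complete bipartite graphs, complete split graphs, and unions of two overlapping cliques. A hereditary family is *wide* if it contains all members of at least one of the three sequences.

**Theorem 5.** *Let $\mathcal F$ be a hereditary family.*

1. *Suppose that $\mathcal F$ is not wide. There are $c,\delta>0$, depending only on $\mathcal F$, with the following property. In any unweighted max $k$-cut game, whenever a coalition $C$ with shape in $\mathcal F$ performs a strong improvement from an NE, some member gains at most $c|C|^{1-\delta}$.*
2. *Suppose that $\mathcal F$ is wide and $k\ge5$, or that $\mathcal F$ contains all graphs $K_t\vee2K_t$ and $k\ge3$. There is $c>0$ such that, for infinitely many $q$, some unweighted instance has the following property. From every LSE, a coalition of $q$ players with shape in $\mathcal F$ can deviate so that every member gains at least $cq$.*

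### Families that are not wide

**Lemma 5.** *Suppose that a coalition $C$ of $q$ players performs a strong improvement from an NE of an unweighted graph. If $G(C)$ has $p$ induced paths on three nodes, then some member gains at most $1+4\sqrt{p/q}$.*

*Proof.* Let $N[v]$ be the closed neighborhood of $v$ in $G(C)$. For $X\subseteq C$, put $L_X(c)=\sum_{u\in X}([a_u=c]-[b_u=c])$. At an NE we have $\lambda_v\ge0$. So by (1), the gain of $v$ is at most $1+L_{N[v]}(b_v)$.

Put $D(u,v)=|N[u]\,\triangle\,N[v]|$. For adjacent $u,v$, this is the number of induced three-node paths that use the edge $\{u,v\}$. Hence some node $v_0$ satisfies $\sum_{u\in N[v_0]}D(u,v_0)\le4p/q$. Let $\rho=2\sqrt{p/q}$, and let $X$ be the set of $u\in N[v_0]$ with $D(u,v_0)\le\rho$. Then $v_0\in X$ and $|N[v_0]\setminus X|\le\rho$. So $|N[v]\,\triangle\,X|\le2\rho$ for every $v\in X$.

Let $B=\{b_v:v\in X\}$. Every member of $X$ enters a color of $B$, so $\sum_{c\in B}L_X(c)\le0$. Thus some $v\in X$ has $L_X(b_v)\le0$, and this player gains at most $1+2\rho$. ∎

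*Proof of Theorem 5, part 1.* Choose $t\ge2$ such that $\mathcal F$ contains none of the three graphs with parameter $t$. By Ramsey's theorem, there is $T$ such that any $T$ nodes include a clique or an independent set of size $t$.

A graph $H\in\mathcal F$ has no disjoint sets $X,Y,Z$ of size $T$ with all edges between $Y$ and $X\cup Z$ and no edges between $X$ and $Z$. Indeed, shrink each of the three sets to a clique or an independent set of size $t$. If one of them is independent, then together with a set joined to it, it induces $K_{t,t}$ or $K_t\vee\overline{K_t}$. Otherwise the three sets induce $K_t\vee2K_t$.

Let $H$ have $q$ nodes and $p$ induced three-node paths. By averaging, its nodes can be split into three parts so that at least $2p/27$ of these paths have their center in the first part and one end in each of the other two. These triples form a 3-uniform hypergraph. By the previous paragraph, it has no complete 3-partite subhypergraph with $T$ nodes per part. Erdős [7] proved that any such hypergraph has $O(q^{3-1/T^2})$ edges. Lemma 5 now gives the claim, with $\delta=1/(2T^2)$. ∎

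### Wide families

Theorem 2 relies on very small weights, so here we need a different tool. We replace players by large classes of players and study a continuous potential.

A *template* has finitely many classes. Class $i$ has a rational size $s_i>0$, a type $(a_i,b_i)$ with direction $r_i$, and a target gain $\varepsilon_i>0$. Adjacency is given by a symmetric 0/1 matrix $(d_{ij})$. The *$N$-th blow-up* has $s_iN$ nodes in class $i$, and two distinct nodes of classes $i$ and $j$ are adjacent when $d_{ij}=1$. The *energy* of the template is the following function on the box $\prod_i[0,s_i]$:

$$F(x)=\sum_i(t_i-\varepsilon_i)x_i+\frac12\sum_{i,j}d_{ij}\langle r_i,r_j\rangle x_ix_j,\qquad t_i=\sum_jd_{ij}s_j\big([a_j=b_i]-[b_j=b_i]\big).$$

Here $x_iN$ stands for the number of nodes of class $i$ that have moved.

Let $E$ be a quadratic polynomial on a box whose lowest corner is $0$. A point $y$ is *stationary* if $\partial_iE(y)\le0$ whenever $y_i>0$, and $\partial_iE(y)\ge0$ whenever $y_i$ is below its upper bound. We call $E$ a *funnel* if all partial derivatives are positive at $0$ and no other point is stationary.

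Positive rescalings of $E$ or of its variables preserve this property. So do small changes of the coefficients. Indeed, the derivatives stay positive in a fixed neighborhood of $0$, and a limit of stationary points outside that neighborhood would be stationary for $E$.

**Lemma 6.** *Let $k\ge3$, and consider a template whose types use colors in $\{1,\dots,k\}$. Suppose that, for some affine functions $\ell_j$, the polynomial $F(x)+\sum_jz_j\ell_j(x)$, with $z_j\in[0,1]$, is a funnel. Then, for all large $N$ such that every $s_iN$ is an integer, there is an unweighted max $k$-cut game with the following property. From every LSE, a coalition whose shape is the $N$-th blow-up can deviate so that its members in class $i$ gain $\varepsilon_iN+O(1)$.*

It remains to give two templates.

**Proposition 3.** *Part 2 of Theorem 5 holds for $k\ge3$ if $\mathcal F$ contains all graphs $K_t\vee2K_t$.*

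*Proof.* Take classes $X_1,X_2$ of size $1.01$, with types $(1,3),(2,3)$, and classes $Y_1,Y_2$ of size $1$, with types $(3,1),(3,2)$. All nodes are adjacent, except that there are no edges between $X_1$ and $X_2$. Every blow-up is thus a connected induced subgraph of some $K_t\vee2K_t$. With all target gains equal to $0.005$, the energy is

$$\begin{aligned}F={}&0.985(x_1+x_2)+0.005(y_1+y_2)+x_1^2+x_2^2+y_1^2+y_2^2+y_1y_2\\&-2x_1y_1-2x_2y_2-x_1y_2-x_2y_1 .\end{aligned}$$

Let $E=F+0.1\,z\,(0.5+y_1-2x_2)$. Its partial derivatives are

$$\begin{aligned}
\partial_{x_1}&=0.985+2x_1-2y_1-y_2, &\partial_{y_1}&=0.005+2y_1+y_2-2x_1-x_2+0.1z,\\
\partial_{x_2}&=0.985+2x_2-2y_2-y_1-0.2z, &\partial_{y_2}&=0.005+2y_2+y_1-2x_2-x_1,\\
\partial_z&=0.1(0.5+y_1-2x_2).
\end{aligned}$$

They are all positive at $0$. Consider a stationary point.

- Suppose that $x_1,y_1>0$. From $\partial_{x_1}+\partial_{y_1}\le0$ we get $x_2\ge0.99+0.1z$. Then $\partial_z<0$, so $z=1$ and $x_2\ge1.09$. This is impossible, so $x_1y_1=0$.
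- Suppose that $x_2,y_2>0$. From $\partial_{x_2}+\partial_{y_2}\le0$ we get $x_1\ge0.79$. Then $y_1=0$ and $\partial_{x_1}>0$, a contradiction. So $x_2y_2=0$.
- Suppose that $x_1>0$. Then $y_1=0$, and $\partial_{x_1}\le0$ gives $y_2>2x_1$. Hence $x_2=0$ and $\partial_{y_2}>0$, a contradiction. So $x_1=0$.
- Suppose that $x_2>0$. Then $y_2=0$, and $\partial_{x_2}\le0$ gives $y_1>2x_2$. Hence $\partial_{y_1}>0$, a contradiction. So $x_2=0$.

Now $\partial_{y_1},\partial_{y_2},\partial_z$ are positive, so the point is $0$. Thus $E$ is a funnel, and Lemma 6 applies. ∎

**Proposition 4.** *Part 2 of Theorem 5 holds for $k\ge5$ if $\mathcal F$ contains all graphs $K_{t,t}$, or all graphs $K_t\vee\overline{K_t}$.*

*Proof.* Let $\mu=1/5$, $\nu=1/100$, $\varepsilon=\nu^2/2$ and $\pi=2\nu^2$. Let $\rho>0$ be a small rational number. We use six classes.

| class | $U_1$ | $V_1$ | $W_1$ | $U_2$ | $V_2$ | $W_2$ |
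|---|---|---|---|---|---|---|
| type | $(1,2)$ | $(2,3)$ | $(3,1)$ | $(1,4)$ | $(4,5)$ | $(5,1)$ |
| side | left | right | left | right | left | right |
| size | $1$ | $\rho\mu$ | $\nu$ | $\rho$ | $\mu$ | $\rho\nu$ |

The left side is independent and is completely joined to the right side. The right side is independent or a clique, according to the sequence contained in $\mathcal F$. A class of size $s$ has target gain $\rho\varepsilon/s$.

Rescale the variables to fractions $u_i,v_i,w_i\in[0,1]$, and write $j=3-i$. If the right side is independent, then $F/\rho$ equals

$$F_0=u_1u_2+\nu^2w_1w_2+\sum_{i=1,2}\Big(\mu u_i(1-v_i)+\mu\nu v_i(1-w_i)+\nu w_i(1-\nu-u_j)-\varepsilon(u_i+v_i+w_i)\Big).$$

Edges inside the right side change the coefficients of $F/\rho$ by only $O(\rho)$. For small $\rho$, it is therefore enough to show that

$$E=F_0+\pi\sum_{i=1,2}z_i(1+u_i+v_j+w_j+16u_j-8v_i)$$

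is a funnel. Its partial derivatives are

$$\begin{aligned}
\partial_{u_i}&=\mu(1-v_i)-\nu w_j+u_j-\varepsilon+\pi z_i+16\pi z_j,\\
\partial_{v_i}&=\mu\nu(1-w_i)-\mu u_i-\varepsilon-8\pi z_i+\pi z_j,\\
\partial_{w_i}&=\nu(1-\nu-u_j)-\mu\nu v_i+\nu^2w_j-\varepsilon+\pi z_j,\\
\partial_{z_i}&=\pi(1+u_i+v_j+w_j+16u_j-8v_i).
\end{aligned}$$

They are all positive at $0$. Consider a stationary point.

Suppose that $w_1>0$. From $\partial_{w_1}\le0$ we get $u_2>1/2$. Then $\partial_{u_1}>0$, so $u_1=0$. From $\partial_{u_2}\le0$ we get $v_2\ge3/4$. It follows that $\partial_{z_2}<0<\partial_{z_1}$, so $z_2=1$ and $z_1=0$. Now $\partial_{v_1}\ge\pi-\varepsilon>0$, so $v_1=0$. But then $\partial_{w_1}\ge\pi-\nu^2-\varepsilon>0$, a contradiction. By symmetry, $w_1=w_2=0$.

Suppose that $u_1>0$. Then $\mu(1-v_1)+u_2\le\varepsilon$, so $v_1\ge3/4$ and $u_2\le\varepsilon$. Hence $\partial_{z_1}<0$ and $z_1=1$. But then $\partial_{u_1}\ge\pi-\varepsilon>0$, a contradiction. By symmetry, $u_1=u_2=0$.

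Finally, $\partial_{v_i}\ge\mu\nu-\varepsilon-8\pi>0$ gives $v_1=v_2=0$, and then $z_1=z_2=0$. So $E$ is a funnel, and Lemma 6 applies. ∎

This completes the proof of Theorem 5.

To *clone* a node $v$ is to add a new node adjacent to $v$ and to all its neighbors. Cliques are closed under cloning, and so are connected graphs of diameter at most $x$.

**Corollary 2.** *Let $k\ge3$.*

1. *Let $\mathcal F$ be hereditary and closed under cloning. Every unweighted instance has an $\mathcal F$-SE if and only if $\mathcal F$ is the family of cliques.*
2. *Every unweighted instance has an $x$-LSE if and only if $x\le1$. In particular, some unweighted instances have no SE.*

*Proof.* The positive statements follow from the existence of LSE [4]. A family as in statement 1 contains all cliques, so every $\mathcal F$-SE is an LSE. If it contains any other graph, it contains the path on three nodes, and by cloning it contains every $K_t\vee2K_t$. Proposition 3 then gives an instance with no $\mathcal F$-SE. The blocking coalition in that instance has diameter 2, which proves statement 2. ∎

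## 7 Conclusions and future work

We determined the coalition shapes that can always be resisted in weighted max $k$-cut games with $k\ge3$. They are those whose blocks are edges, cycles or graphs $K_{2,r}$. Whenever a stable coloring is guaranteed, maximizing the cut provides one.

In unweighted graphs, our answer is exact for hereditary families closed under cloning. For general hereditary families it only separates linear from sublinear gains, and three questions remain. First, which families that are not wide always admit an exact equilibrium? Second, does Proposition 4 hold for $k=3$ and $k=4$? Third, what is the largest $q$ for which a $q$-SE always exists? This number is at least 7 by [9], and it is finite for each $k\ge3$ by Corollary 2.

## Appendix A: omitted proofs

### Proof of Proposition 1

Adding a constant to both fees of a player does not affect the game, so we assume that all fees are positive. Let $W$ be an integer larger than any cost that can occur in $\Gamma$. Put $h_v(c)=W$ for colors $c$ outside the list of $v$.

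*Weighted case.* Add *anchors* $o_1,\dots,o_k$ and *masters* $m_1,\dots,m_k$. Join $o_c$ to each player $v$ of $\Gamma$ with weight $h_v(c)$. Join $o_c$ to each $m_j$, $j\ne c$, with a weight $W'>W|V(\Gamma)|$. Join the masters pairwise with weight $kW'$. Let $\tau(o_c)=\tau(m_c)=c$.

Each master can avoid the colors of all other masters, at a cost of at most $(k-1)W'$. So in an NE the masters have distinct colors, and we may assume that $m_c$ has color $c$. Then $o_c$ pays less than $W'$ for color $c$ and at least $W'$ for any other color, so it has color $c$. The anchors now impose the fees, and colors outside the lists are strictly worse. This proves property 1.

In $(x,\tau)$ the masters have cost 0, so they belong to no improving coalition. With the masters fixed, no anchor can gain by moving. With the anchors fixed, no player of $\Gamma$ can gain by leaving its list. This proves property 2.

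*Unweighted case.* Replace $o_c$ by an independent set $O_c$ of $W$ nodes, and join $v$ to $h_v(c)$ of them. Replace $m_c$ by an independent set $M_c$ of $N>\max\{kW,|V(\Gamma)|\}$ nodes. Join $M_j$ completely to $M_c$ and $O_c$ for all $c\ne j$. Property 2 follows as before. For property 1, it suffices to show that in an LSE the sets $M_j$ are monochromatic with distinct colors. The rest of the argument is then unchanged.

Consider the bipartite graph in which each set $M_j$ is joined to the colors used on it. Suppose that it has a cycle. Then there are distinct sets $M_{j_1},\dots,M_{j_\ell}$ and distinct colors $c_1,\dots,c_\ell$ such that $M_{j_i}$ uses both $c_i$ and $c_{i+1}$, with indices taken cyclically. Nodes of the same set have the same neighbors, so they are indifferent between these two colors. Pick a node of color $c_i$ in each $M_{j_i}$, and move it to $c_{i+1}$. The chosen nodes form a clique, and by (1) each gains 1. This contradicts the definition of an LSE, so the bipartite graph is a forest.

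In an NE, a master pays at most a $1/k$ fraction of its degree, and this is less than $N$. So if $M_j$ is monochromatic, no other set uses its color. Each component of the forest is therefore either a single edge, or a tree in which every set has degree at least 2, possibly an isolated color. A component of the second kind has more colors than sets. There are $k$ of each in total, so all components are single edges. ∎

### Proof of Proposition 2

Let $H\in\mathcal F$ be non-tame. Let $\Gamma'$ be the fixed list game obtained from Theorem 2 in the proof of Theorem 3. Its data can be chosen rational, and its only NE is blocked by a coalition of shape $H$.

Given a Boolean formula $\varphi$, add one input player with list $\{1,2\}$ for each variable. The only neighbor of an input player is a one-input gate. On top of these gates, build a NOR circuit whose output gate $t$ computes $\varphi$. Set the fees of the input players to zero, which does not affect the incentives of the gates.

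For each player $v$ of $\Gamma'$, add the term $Wx_t\bar x_v$, and list these terms last. Choose $W$ larger than twice the sum of all weights and absolute fees of $\Gamma'$. Choose the weights of the gates as in Section 4. They need only polynomially many bits. Finally, apply Proposition 1.

Suppose that $\varphi$ is unsatisfiable. In every NE the gates are correct, so $x_t=0$. The players of $\Gamma'$ then face their original incentives. They play the NE of $\Gamma'$, and a coalition of shape $H$ can improve. Hence no $\mathcal F$-SE exists.

Suppose that $\varphi$ is satisfiable. Set the inputs to a satisfying assignment, give the gates their correct values, and set $\bar x_v=0$ for all players of $\Gamma'$. We claim that this profile is an SE.

- The input players have cost 0, so they belong to no improving coalition.
- Suppose that a coalition contains a gate, and consider the first one, of weight $\omega$. Let $\Omega<\omega/4$ be the total weight of the later terms. The inputs of this gate do not move, and its edges to later players weigh at most $\Omega$ in total. By (1), its gain is at most $-(\omega/2-\Omega)+\Omega<0$.
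- With $x_t=1$ fixed, no player of $\Gamma'$ can gain by moving, by the choice of $W$.

So the profile is an SE, and in particular an $\mathcal F$-SE.

If $\mathcal F$ is finite, coalitions have bounded size, and a coloring can be checked in polynomial time. ∎

### Proof of Lemma 6

Write $E=F+\sum_jz_j\ell_j$, where $\ell_j(x)=\theta_j+\sum_i\kappa_{ji}x_i$. Since $E$ is a funnel, $\theta_j>0$. Note that $y$ is stationary exactly when $\langle\nabla E(y),y'-y\rangle\ge0$ for all $y'$ in the box.

*Step 1: correcting the signs.* Replace $z_j$ by copies $z_{j,r}\in[0,1]$, one for each direction $r=e_b-e_a$ with $a\ne b$. Divide the term $\theta_jz_j$ equally among the copies. In each nonzero term $\kappa_{ji}x_iz_j$, use the copy of direction $\operatorname{sign}(\kappa_{ji})\,r_i$. Call the resulting polynomial $E_0$, and put

$$Q=\sum_j\ \sum_{\langle r,r'\rangle<0}(z_{j,r}-z_{j,r'})^2 .$$

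Any two directions are linked by a chain of negative inner products. So $Q$ vanishes exactly on the *diagonal*, where all copies of each $z_j$ agree. On the diagonal, $E_0$ coincides with $E$.

We claim that $E_0+MQ$ is a funnel for large $M$. Its gradient at $0$ is $\nabla E_0(0)$, which is positive. Let $y$ be stationary, and let $y'$ lie on the diagonal. Since $\langle\nabla Q(y),y'-y\rangle=-2Q(y)$, we have

$$\langle\nabla E_0(y),y'-y\rangle\ge2MQ(y)\ge0.\tag{3}$$

Suppose that nonzero stationary points exist for arbitrarily large $M$. By (3), any limit point of them lies on the diagonal and is stationary for $E$. So they tend to $0$. But (3) with $y'=0$ gives $\langle\nabla E_0(y),y\rangle\le0$, which is impossible for $y\ne0$ close to $0$. This proves the claim.

Fix such an $M$. Rescale each new variable to a range $[0,s]$, where $s$ is a large integer, and treat it as a new class of size $s$. We obtain a funnel

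$$\tilde E(y)=\sum_ig_iy_i+\frac12\sum_{i,j}d_{ij}\langle r_i,r_j\rangle y_iy_j ,$$

with $g_i>0$ and $d_{ij}\in[0,1]$. On the old classes, $d_{ij}$ is the matrix of the template and $g_i=t_i-\varepsilon_i$.

*Step 2: an unweighted list game.* Take $s_iN$ nodes in each class $i$, old or new. Join nodes of classes $i$ and $j$ independently with probability $d_{ij}$. The old classes then induce the $N$-th blow-up. By Hoeffding's inequality and a union bound over the $2^{O(N)}$ pairs of sets, for large $N$ we can fix an outcome with the following property. For all subsets $X,Y$ of any classes $i,j$, the number of adjacent ordered pairs in $X\times Y$ is $d_{ij}|X||Y|+O(N^{7/4})$.

Let $\Delta_v$ be the cost of $v$ at its second color minus its cost at its first color, given the colors of the other players. Choose integer fees so that $\Delta_v=\lfloor g_iN\rfloor$ for each $v$ in class $i$ when nobody has moved. Each moved neighbor $u$ adds $\langle r_u,r_v\rangle$ to $\Delta_v$.

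Consider an NE in which $y_iN$ nodes of class $i$ have moved. For every subset $X$ of class $i$,

$$\sum_{v\in X}\Delta_v=N|X|\,\partial_i\tilde E(y)+O(N^{7/4}).$$

Moved nodes have $\Delta_v\le0$, and the others have $\Delta_v\ge0$. Applying the formula to these two sets gives

$$y_i\,\partial_i\tilde E(y)\le O(N^{-1/4}),\qquad(s_i-y_i)\,\partial_i\tilde E(y)\ge-O(N^{-1/4}).$$

So, as $N\to\infty$, every limit point of such vectors $y$ is stationary, and hence equal to $0$. Thus only $o(N)$ nodes have moved. Then $\Delta_v\ge g_iN-o(N)>0$ for every node, so nobody has moved. For large $N$, the list game therefore has $0$ as its only NE.

Now let all nodes of the old classes move together from this NE. By (1), a node of class $i$ gains

$$-\lfloor g_iN\rfloor+t_iN+O(1)=\varepsilon_iN+O(1).$$

The unweighted case of Proposition 1 completes the proof. ∎
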